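# Limits of irrepresentability in differential network inference via fused losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fused D-trace estimator of Wu, Li, Liu and Chen recovers a differential network under an irrepresentability condition. We determine how far this condition can be weakened by fusing another loss, used for both groups, under the same ℓ₁ penalty. The two Gaussian precision matrices lie within spectral distance $\varepsilon$ of the identity and may be dense. Their difference has at most $d$ nonzero entries per row, and the dimension exceeds $2d$. We consider all *regular* losses: those that are smooth and Fisher consistent, with dimension-free bounds on curvature and gradient variance. For the D-trace loss the condition holds uniformly, with a fixed margin, up to $\varepsilon\asymp d^{-1/2}$, and no regular convex loss improves this order. We construct an explicit nonconvex loss that reaches $\varepsilon\asymp d^{-1/4}$, and prove that no regular loss goes further. A logarithmic factor beyond these limits, support recovery is inconsistent for every choice of the tuning parameter.

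**MSC 2020 subject classifications:** 62H22, 62J07, 62F12.

**Keywords and phrases:** Differential network, fused D-trace loss, cross variables, irrepresentability, lower bound.

## 1. Introduction

Many questions in network biology concern the interactions that change between two states. In the Gaussian graphical model [2], states $X$ and $Y$ are described by precision matrices $\Theta_X$ and $\Theta_Y$, and the changed interactions form the support of $\Theta_Y-\Theta_X$. A common way to estimate a support is to minimize a loss plus an ℓ₁ penalty. Its success depends on an irrepresentability condition on the Hessian of the loss [8, 22], so it matters which loss is chosen.

For a single network, several losses have been compared from this point of view. Meinshausen [11] gave a four-node model on which the penalized likelihood of Yuan and Lin [18] selects a wrong graph. Ravikumar et al. [12] proved its consistency under irrepresentability. Zhang and Zou [19] introduced the D-trace loss, which has a different condition. Lin, Drton and Shojaie [9] found that on Meinshausen's model this change raises the critical correlation from about 0.23 to about 0.41. Heinävaara et al. [5] documented failures on models built from gene expression data. The condition can be avoided by nonconvex penalties [10] or, in regression, by preconditioning [6]. Zhang, Wainwright and Jordan [20] proved lower bounds for a class of regression estimators in which the penalty varies and the loss is fixed.

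For two networks, Danaher, Wang and Witten [1] fused two likelihoods. Zhao, Cai and Li [23] and Yuan et al. [17] estimated the difference directly, and minimax rates appear in [21]. Wu et al. [16] fused two D-trace losses in the cross variables $S=(\Theta_Y+\Theta_X)/2$ and $\Delta=(\Theta_Y-\Theta_X)/2$. Their estimator, CrossFDTL, imposes no sparsity on $S$, and their consistency theorem assumes an irrepresentability condition, their (25). Any loss can be fused in this way, and one may hope that a better loss would make the condition unnecessary. We know of no earlier result that settles this for a general class of losses.

Here we settle it for regular losses (Definition 1). These need not be invariant or depend on the data through the sample covariance. Let both precision matrices have eigenvalues in $(1-\varepsilon,1+\varepsilon)$, let $\Delta$ have at most $d$ nonzero entries per row, and let $p\ge 2d+1$. The largest $\varepsilon$ for which irrepresentability holds uniformly with a fixed margin has the following order.

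| Class of fused losses | Best order of $\varepsilon$ | Attained by |
|---|---|---|
| Regular and convex | $d^{-1/2}$ | the D-trace loss |
| All regular losses | $d^{-1/4}$ | the resolvent loss (5) |

The lower bounds use the feature that makes CrossFDTL attractive. Since $S$ is arbitrary, the Hessian must be nearly diagonal at every dense matrix in a ball. We show that Fisher consistency does not allow this.

Section 2 introduces the losses and the irrepresentability index. Section 3 states the upper and lower bounds, Section 4 gives two examples, and Section 5 discusses the scope. The longer proofs are in the Appendix.

## 2. Methods

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\|A\|_1$ and $\|A\|_\infty$ for the entrywise norms, and $|v|$ for the Euclidean norm. Gradients on symmetric matrices refer to $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$. The symbol $\mathbb E_\Theta$ denotes expectation under $x\sim\mathcal N(0,\Theta^{-1})$. The letters $c,C,c_0,C_1,\dots$ denote positive absolute constants.

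### 2.1. Fused losses in cross variables

For $0<\varepsilon\le1/2$, let $\mathcal B_\varepsilon=\{\Theta=\Theta^{\mathrm T}\in\mathbb R^{p\times p}:\|\Theta-I\|<\varepsilon\}$. Let $\mathcal P(\varepsilon,d)$ be the set of pairs $\Theta_X^*,\Theta_Y^*\in\mathcal B_\varepsilon$ for which $\Delta^*=(\Theta_Y^*-\Theta_X^*)/2$ has at most $d$ nonzero entries per row.

We observe independent centered Gaussian samples of sizes $n_X$ and $n_Y$ with these precision matrices. Given a loss $\ell(\Theta;x)$, let $\hat L_g(\Theta)$ be its average over the sample $g\in\{X,Y\}$. The fused objective is

$$L(S,\Delta)=\hat L_X(S-\Delta)+\hat L_Y(S+\Delta)+\lambda\|\Delta\|_1.\tag{1}$$

With $\Theta_X=S-\Delta$ and $\Theta_Y=S+\Delta$, its stationary points are the solutions of

$$\nabla\hat L_X(\Theta_X)=\tfrac\lambda2Z=-\nabla\hat L_Y(\Theta_Y),\qquad Z\in\partial\|\Delta\|_1.\tag{2}$$

The D-trace loss $\ell_D=\frac12|\Theta x|^2-\operatorname{tr}\Theta$ gives CrossFDTL without its ridge term, which is the version analyzed in [16, Theorem 2]. The likelihood $\ell_L=x^{\mathrm T}\Theta x-\log\det\Theta$ gives the estimator of [1] with only the fusion penalty.

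**Definition 1.** Let $\ell$ be measurable in $x$ and twice continuously differentiable in $\Theta\in\mathcal B_{1/2}$, with both derivatives bounded by a polynomial in $|x|$. Put $H_\Theta=\mathbb E_\Theta\nabla^2\ell(\Theta;x)$. For $K\ge1$, we call $\ell$ *$K$-regular* if, for all $\Theta\in\mathcal B_{1/2}$,

- (R1) $\mathbb E_\Theta\nabla\ell(\Theta;x)=0$;
- (R2) all eigenvalues of $H_\Theta$ lie in $[1/K,K]$;
- (R3) $\mathbb E_\Theta\{\nabla\ell(\Theta;x)_{ij}\}^2\le K^2$ for all $i,j$.

The polynomial may depend on $p$ and never enters our bounds. With $\Sigma=\Theta^{-1}$, we have $H_\Theta D=(\Sigma D+D\Sigma)/2$ for $\ell_D$ and $H_\Theta D=\Sigma D\Sigma$ for $\ell_L$. Both losses are regular with an absolute constant $K$.

Differentiating (R1) in a symmetric direction $B$ gives

$$\langle A,H_\Theta B\rangle=\tfrac12\,\mathbb E_\Theta\big[\langle\nabla\ell,A\rangle\,x^{\mathrm T}Bx\big].\tag{3}$$

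By (3) and (R2), the covariance of $\nabla\ell$ is nonsingular. By dominated convergence, $H_\Theta$ is continuous in $\Theta$.

### 2.2. The irrepresentability index

Write $H_g=H_{\Theta_g^*}$. Eliminating $S$ from the population Hessian of (1) leaves the Schur complement $2\bar H$, where

$$\bar H=2(H_X^{-1}+H_Y^{-1})^{-1}.$$

Let $T$ be the support of $\Delta^*$, and let $A_T$ be the matrix $A$ with its entries outside $T$ set to zero. Let $\bar H_{TT}$ be the map $D\mapsto(\bar HD)_T$ on symmetric matrices supported on $T$. Define

$$\mu(\Theta_X^*,\Theta_Y^*)=\big\|(\bar H\bar H_{TT}^{-1}\operatorname{sgn}\Delta^*)_{T^c}\big\|_\infty,\qquad \mu_\ell(\varepsilon,d)=\sup_{\mathcal P(\varepsilon,d)}\mu .\tag{4}$$

For $\ell_D$, block inversion shows that the vector $E_e^{*Z}$ of [16] is row $e$ of $-\bar H\bar H_{TT}^{-1}$, with the operators extended to all square matrices. Condition (25) of [16] is therefore the requirement $\mu<1$ with $\operatorname{sgn}\Delta^*$ replaced by the worst signs. Any lower bound on $\mu$ applies to it as well.

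The next proposition adapts a known necessity argument [8, 22] to (1).

**Proposition 1.** *Let $\ell$ be regular, fix a pair in $\mathcal B_{1/2}$ with $\mu>1$, and let $n_X=n_Y=n\to\infty$. Let $(\hat S,\hat\Delta)$ be any consistent estimator, and let $\lambda\ge0$ depend arbitrarily on the data. The probability that $(\hat S,\hat\Delta)$ satisfies both (2) and $\hat\Delta_{T^c}=0$ has upper limit at most $1/2$.*

*Proof.* Put $B_g=\hat\Theta_g-\Theta_g^*$ and $\zeta_g=\nabla\hat L_g(\Theta_g^*)$. The uniform law of large numbers gives $\nabla\hat L_g(\hat\Theta_g)=\zeta_g+\hat H_gB_g$, with $\hat H_g\to H_g$ in probability. Set

$$\hat H=2(\hat H_X^{-1}+\hat H_Y^{-1})^{-1},\qquad \eta=\hat H_X^{-1}\zeta_X-\hat H_Y^{-1}\zeta_Y.$$

On the event in question, (2) yields $\lambda Z=\hat H(\eta-D)$, where $D=B_Y-B_X$ is supported on $T$. By consistency, $Z_T=\operatorname{sgn}\Delta^*$ outside an event of vanishing probability.

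Choose an entry $e\notin T$ and a sign $s$ with $s(\bar H\bar H_{TT}^{-1}\operatorname{sgn}\Delta^*)_e=\mu$. The functional $\varphi(A)=s(A-\hat H\hat H_{TT}^{-1}A_T)_e$ vanishes at $\hat HD$. Hence, again outside an event of vanishing probability,

$$\varphi(\hat H\eta)=\lambda\varphi(Z)\le\lambda\{1-\mu+o_P(1)\}\le0 .$$

But $\varphi$ converges to a nonzero functional, so $\sqrt n\,\varphi(\hat H\eta)$ has a centered, nondegenerate normal limit. □

### 2.3. The resolvent loss

The Hessians of $\ell_D$ and $\ell_L$ depart from the identity at first order in $\Theta-I$. This term can be cancelled. With $R=(2I-\Theta)^{-1}$, define

$$\ell_R(\Theta;x)=x^{\mathrm T}Rx-\tfrac12\operatorname{tr}R-\tfrac14\log\det(\Theta R).\tag{5}$$

Like $\ell_D$ and $\ell_L$, this loss comes from a spectral Bregman divergence [3]. Since $R+\Theta^{-1}=2R\Theta^{-1}$, we obtain

$$\nabla\ell_R=R(xx^{\mathrm T}-\Theta^{-1})R,\qquad H_\Theta D=MDM,\qquad M=R\Theta^{-1}=\{I-(\Theta-I)^2\}^{-1}.\tag{6}$$

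Thus $\ell_R$ is regular with an absolute constant, and its Hessian involves $\Theta-I$ only through its square. It is not convex for every single observation. Its sample average is nevertheless convex on a fixed ball under the conditions of Theorem 2.

## 3. Theoretical results

### 3.1. Irrepresentability and support recovery

The upper bounds rest on one entrywise estimate.

**Lemma 1.** *Suppose that, for $g=X,Y$,*

$$H_gD=D+A_gD+DA_g+\mathcal R_gD,$$

*where $A_g$ is symmetric, $\|A_g\|\le\gamma$ and $\|\mathcal R_gD\|\le\gamma^2\|D\|$. If $\gamma\sqrt d\le c$, then $\bar H$ and $H_g^{-1}$ increase spectral norms by a factor of at most $2$. Moreover, every $D$ with at most $d$ nonzero entries in each row and column satisfies*

$$\|\bar HD-D\|_\infty\le\tfrac14\|D\|_\infty.\tag{7}$$

*Proof.* Measure operators by the norm that $\|\cdot\|$ induces, so that $H_g-\mathrm{Id}$ has norm at most $3\gamma$. Neumann series give

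$$H_g^{-1}=2\,\mathrm{Id}-H_g+O(\gamma^2),\qquad \bar H=\tfrac12(H_X+H_Y)+O(\gamma^2).$$

This proves the first claim. The rows and columns of $D$ have length at most $\sqrt d\|D\|_\infty$, and $\|D\|\le d\|D\|_\infty$. Therefore $\|\bar HD-D\|_\infty\le(2\gamma\sqrt d+C\gamma^2d)\|D\|_\infty$. □

**Theorem 1.** *There is an absolute constant $c$ such that, in every dimension,*

$$\mu_{\ell_D}(\varepsilon,d)\le\tfrac13\ \text{ if }\varepsilon\le cd^{-1/2},\qquad \mu_{\ell_R}(\varepsilon,d)\le\tfrac13\ \text{ if }\varepsilon\le cd^{-1/4}.$$

*Proof.* For $\ell_D$, apply Lemma 1 with $A_g=(\Sigma_g-I)/2$, $\mathcal R_g=0$ and $\gamma=\varepsilon$. For $\ell_R$, take $A_g=M_g-I$, $\mathcal R_gD=A_gDA_g$ and $\gamma=2\varepsilon^2$. Let $D=\bar H_{TT}^{-1}\operatorname{sgn}\Delta^*$. On $T$, (7) gives $\|D\|_\infty\le4/3$. Outside $T$, it then gives $\|(\bar HD)_{T^c}\|_\infty\le1/3$. □

The argument uses neither the particular signs nor their symmetry, so for $\ell_D$ it also verifies (25) of [16]. For $\ell_R$, the weaker condition yields the following finite-sample guarantee.

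**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $p\ge2$, let the true pair belong to $\mathcal P(\varepsilon,d)$ with $\varepsilon\le cd^{-1/4}$, and put $n=\min(n_X,n_Y)$. Suppose*

$$C\Big(\sqrt{\frac{\log p}{n}}+\frac pn\Big)\le\lambda\le\min\Big\{\frac c{d^2},\ \min_{(i,j)\in T}|\Delta^*_{ij}|\Big\}.$$

*Then, with probability at least $1-1/p$, the objective (1) with $\ell=\ell_R$ is strictly convex on $\{S\pm\Delta\in\mathcal B_{1/10}\}$ and has a minimizer there, which satisfies*

$$\operatorname{sgn}\hat\Delta=\operatorname{sgn}\Delta^*,\qquad\|\hat\Delta-\Delta^*\|_\infty\le\lambda .$$

### 3.2. Lower bounds for all regular losses

Having cancelled the first-order term, one might try to cancel the second-order term too, or to keep convexity. Our main theorem rules out both.

**Theorem 3.** *Let $d\ge2$, $p\ge2d+1$ and $0<\varepsilon\le1/2$, and let $\ell$ be $K$-regular. Put $\mu=\mu_\ell(\varepsilon,d)$ and*

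$$\Phi=\min\Big\{\frac1{(1-\mu)_+},\ 1+\mu\log d\Big\},$$

*where $1/0=\infty$. Then, with an absolute constant $C$:*

*(a) $\varepsilon^2\sqrt d\le CK^2\Phi$.*

*(b) If $\ell(\cdot\,;x)$ is convex on $\mathcal B_{1/2}$ for every $x$, then $\varepsilon\sqrt d\le CK^2\Phi$.*

A uniform margin $\mu\le1-\alpha$ thus forces $\varepsilon\le CK\alpha^{-1/2}d^{-1/4}$ in general, and $\varepsilon\le CK^2\alpha^{-1}d^{-1/2}$ for convex losses. For fixed $K$ and $\alpha\le2/3$, both bounds match Theorem 1 up to constants. Since $\mu\le1$ implies $\Phi\le1+\log d$, we also obtain inconsistency.

**Corollary 1.** *In the setting of Theorem 3, suppose that $\varepsilon\ge CKd^{-1/4}\sqrt{\log d}$, or that $\ell$ is convex and $\varepsilon\ge CK^2d^{-1/2}\log d$. Then some pair in $\mathcal P(\varepsilon,d)$ has index greater than one. At this pair, as $n_X=n_Y\to\infty$, every consistent sequence of stationary points of (1) has a false nonzero entry with probability at least $1/2-o(1)$, however $\lambda$ is chosen.*

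## 4. Examples

**Model 1: A hub and a path of length two.** Take vertices $0,1,2$ and a set $J$ of $d$ further vertices. Write $\mathbf e_i$ for the coordinate vectors, $u=d^{-1/2}\sum_{j\in J}\mathbf e_j$, and $y\vee z=yz^{\mathrm T}+zy^{\mathrm T}$. For $0<a\le1/4$, let

$$\Theta_X^*=I+a\,\mathbf e_2\vee(\mathbf e_1+u),\qquad\Theta_Y^*=\Theta_X^*+t\,\mathbf e_0\vee u .$$

At $\Theta_X^*$ we have

$$Mu=\frac{(1-a^2)u+a^2\mathbf e_1}{1-2a^2},\qquad\Sigma u=Mu-\frac{a\,\mathbf e_2}{1-2a^2}.$$

The Hessians of $\ell_L$, $\ell_D$ and $\ell_R$ send $\mathbf e_0\vee u$ to $\mathbf e_0\vee y$, with $y=\Sigma u$, $(u+\Sigma u)/2$ and $Mu$ respectively. As $t\downarrow0$, the indices tend to the following values.

| | Likelihood | D-trace | Resolvent |
|---|---|---|---|
| Index | $\dfrac{a\sqrt d}{1-a^2}$ | $\dfrac{a\sqrt d}{2-3a^2}$ | $\dfrac{a^2\sqrt d}{1-a^2}$ |
| $a=1/4$, $d=100$ | $8/3$ | $40/29$ | $2/3$ |

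The first two losses are misled by vertex 2, which is adjacent to $J$. The resolvent loss is affected only by vertex 1, two steps away.

**Model 2: Regularity cannot be dropped.** Consider the convex loss

$$\ell(\Theta;x)=\exp\{\tfrac12\langle\Theta-I,\,xx^{\mathrm T}-I\rangle\},$$

a Gaussian version of the screening losses in [13, 15]. Multiplying the density of $\mathcal N(0,\Theta^{-1})$ by $\ell$ gives $w(\Theta)$ times the standard normal density, where $w(\Theta)=(\det\Theta)^{1/2}e^{-\operatorname{tr}(\Theta-I)/2}$. Hence (R1) holds and $H_\Theta=\frac12w(\Theta)\,\mathrm{Id}$, so the index is zero for every pair.

The cost is in the variance. For $i\ne j$,

$$\frac{\mathbb E_\Theta(\nabla\ell)_{ij}^2}{w(\Theta)^2}=\frac{\mathbb E_{2I-\Theta}[x_i^2x_j^2]}{4\det\{I-(\Theta-I)^2\}^{1/2}}\ge c\,e^{\|\Theta-I\|_F^2/2}.$$

The gradient noise relative to the curvature can therefore be exponential in $p$.

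## 5. Discussion

Among regular convex fused losses, the choice of Wu et al. [16] tolerates the largest possible order of $\varepsilon$. Giving up convexity replaces $d^{-1/2}$ by $d^{-1/4}$, and no further gain is possible within the regular class.

The lower bounds concern the estimators (1) and are not information-theoretic. They do not cover thresholding, nonconvex penalties, different losses for the two groups, or losses that couple the samples, as in [17]. The pairs that witness them have small differences, although each pair stays fixed as $n$ grows. Theorem 2 shows that the order $d^{-1/4}$ is attained within (1). It requires $n\gtrsim pd^2+d^4\log p$, which we do not claim to be optimal. We leave open the best dependence on $K$ and whether the logarithms in Corollary 1 are needed.

## Appendix

### A.1. Two lemmas

The proof of Theorem 3 has three steps.

1. Show that a small index forces small off-diagonal row sums of $H_\Theta$ throughout $\mathcal B_\varepsilon$.
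2. Integrate by parts in $\Theta$ to obtain an identity that every regular loss satisfies.
3. Choose a test matrix for which the diagonal of $H_\Theta$ contributes a large negative term, which only large row sums can offset.

An *edge* is an unordered pair $e=ij$ with $i\ne j$. Let $U_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Put $\psi_e=\langle\nabla\ell,U_e\rangle$ and $h_{e,f}=\langle U_e,H_\Theta U_f\rangle$. By Definition 1 and (3),

$$\mathbb E_\Theta\psi_e=0,\qquad\mathbb E_\Theta\psi_e^2\le4K^2,\qquad h_{e,kl}=\mathbb E_\Theta[\psi_ex_kx_l],\qquad\tfrac2KI\preceq h\preceq2KI.\tag{A.1}$$

Call an edge set *admissible* if it has at most $d^2$ edges and maximum degree at most $d$. Define

$$\Lambda=\sup\Big\{\sum_{f\in\mathcal A}|h_{e,f}|:\ \Theta\in\mathcal B_\varepsilon,\ \mathcal A\text{ admissible},\ e\notin\mathcal A\Big\}<\infty .$$

**Lemma 2.** $\Lambda+K\le CK\Phi$.

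*Proof.* Fix $\Theta$, $\mathcal A$ and $e$ as above, and signs $z_f$. For small $t>0$, the pair $(\Theta,\Theta+t\sum_{f\in\mathcal A}z_fU_f)$ belongs to $\mathcal P(\varepsilon,d)$. Letting $t\downarrow0$ in (4) gives $|h_{e,\mathcal A}h_{\mathcal A,\mathcal A}^{-1}z|\le\mu$. The signs are arbitrary, so

$$\|h_{\mathcal A,\mathcal A}^{-1}h_{\mathcal A,e}\|_1\le\mu.\tag{A.2}$$

Each column of $h_{\mathcal A,\mathcal A}$ has ℓ₁ norm at most $2K+\Lambda$. Hence $\Lambda\le\mu(2K+\Lambda)$, and $\Lambda\le2K/(1-\mu)$ if $\mu<1$.

For the other bound, apply (A.2) to the admissible set $\mathcal A'=\{f\in\mathcal A:t/2<|h_{e,f}|\le t\}$. With $b=h_{\mathcal A',e}$,

$$\tfrac t2\|b\|_1\le|b|^2\le2K\,b^{\mathrm T}h_{\mathcal A',\mathcal A'}^{-1}b\le2Kt\mu .$$

Each dyadic range of magnitudes thus contributes at most $4K\mu$ to the row sum. Applied to a single edge, (A.2) gives $|h_{e,f}|\le2K\mu$. The entries not exceeding $2K\mu/d^2$ contribute at most $2K\mu$ in total. Therefore $\Lambda\le4K\mu\lceil2\log_2d\rceil+2K\mu$. □

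The second lemma uses the integration by parts behind the van Trees inequality [4], with a test matrix that depends on the observation. Fix an edge set $\mathcal F$ and consider the family $\Theta(\theta)=\Theta_0+\sum_{e\in\mathcal F}\theta_eU_e$. Abbreviate $\mathbb E_{\Theta(\theta)}$ to $\mathbb E$, and put

$$\Psi=(\psi_e)_{e\in\mathcal F},\qquad m=(x_ix_j)_{ij\in\mathcal F},\qquad\tau=\mathbb Em .$$

**Lemma 3.** *Let $\pi$ be a positive Lipschitz density and $G=-\nabla\log\pi$. Let $\chi\ge0$ be Lipschitz, with compact support in $\{\theta:\Theta(\theta)\in\mathcal B_{1/2}\}$. Let $Q(x)$ be a polynomially bounded matrix that does not depend on $\theta$. Then*

$$\mathcal I:=\int\mathbb E\big\langle\Psi,\,Q\{\chi(m-\tau+G)-\nabla\chi\}\big\rangle\,\pi\,d\theta=\int\mathbb E\operatorname{tr}(Q\nabla_\theta^2\ell)\,\chi\pi\,d\theta .$$

*In particular, $\mathcal I=0$ if $Q$ is antisymmetric, and $\mathcal I\ge0$ if $Q\succeq0$ and $\ell$ is convex.*

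*Proof.* The Gaussian density $f_\theta(x)$ satisfies $\nabla_\theta\log f_\theta=\tau-m$. Thus

$$-\nabla_\theta(\chi\pi f_\theta)=\{\chi(m-\tau+G)-\nabla\chi\}\,\pi f_\theta .$$

For fixed $x$, integrate by parts in $\theta$, using $\Psi=\nabla_\theta\ell$. Then integrate over $x$. The polynomial bounds justify Fubini's theorem. □

We shall also use the standard Gaussian moment bounds

$$\|x^{\mathrm T}Ax-\mathbb Ex^{\mathrm T}Ax\|_{L^q}\le C_q\|A\|_F,\qquad\big\||Ax|\big\|_{L^q}\le C_q\|A\|_F,\tag{A.3}$$

which hold uniformly over $\mathcal B_{1/2}$.

### A.2. Proof of Theorem 3(a)

*The family.* Split the first $2d+1$ coordinates as $(x_0,v,z)$, where $v,z\in\mathbb R^d$ have index sets $J,J'$. Let $O$ be a $d\times d$ orthogonal matrix with $\|O\|_\infty\le\sqrt{2/d}$, such as the discrete cosine matrix. Put $a=\varepsilon/2$ and

$$\Theta(\theta)=\begin{pmatrix}1&\theta^{\mathrm T}&0\\ \theta&I&aO\\0&aO^{\mathrm T}&I\end{pmatrix},\qquad\theta\in\mathbb R^d,\quad|\theta|\le a,$$

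extended by an identity block. Then $\|\Theta(\theta)-I\|\le\sqrt2a<\varepsilon$, $\Psi=(\psi_{0j})_{j\in J}$ and $m=x_0v$.

Let $w=Oz$. The covariance of $v$ is $\{(1-a^2)I-\theta\theta^{\mathrm T}\}^{-1}$. Also $\mathbb E[w\mid v]=-av$ and $\mathbb E[x_0\mid v]=-\theta^{\mathrm T}v$. Consequently

$$\nu:=\mathbb E|v|^2\in[d,2d],\qquad\mathbb E\langle w,v\rangle=-a\nu,\qquad|\tau|\le1 .$$

*The prior.* Let $\pi$ be the density of $\sigma\xi+\sigma O\xi'$, where $\sigma=a/(8\sqrt d)$ and all coordinates of $\xi,\xi'$ are independent with density $e^{-|t|}/2$. A derivative of this convolution can be placed on either factor. This gives the two simultaneous bounds

$$\|G\|_\infty\le1/\sigma,\qquad\|O^{\mathrm T}G\|_\infty\le1/\sigma.\tag{A.4}$$

Take $\chi=\min\{1,(2-2|\theta|/a)_+\}$, so that $|\nabla\chi|\le2/a$. Since $\int|\theta|^2\pi=4d\sigma^2=a^2/16$, Markov's inequality gives $\int\chi\pi\ge1/2$.

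*The test matrix.* Take $Q=vw^{\mathrm T}-wv^{\mathrm T}$, so that $\mathcal I=0$. We bound the terms of $\mathcal I$ at a fixed $\theta$ with $|\theta|\le a$.

First, $Qm=x_0v\langle w,v\rangle-x_0w|v|^2$. By (A.1), $|\Psi|$ has $L^2$ norm at most $2K\sqrt d$. By (A.3), each of $|x_0v|$, $|x_0w|$, $\langle w,v\rangle+a\nu$ and $|v|^2-\nu$ has $L^4$ norm at most $C\sqrt d$. Hölder's inequality lets us replace $\langle w,v\rangle$ and $|v|^2$ by their means:

$$\begin{aligned}\mathbb E\langle\Psi,Qm\rangle&\le-a\nu\sum_{j\in J}h_{0j,0j}-\nu\sum_{j\in J,\,k\in J'}O_{jk}h_{0j,0k}+CKd^{3/2}\\&\le-2ad^2/K+Cd^{3/2}(\Lambda+K).\end{aligned}\tag{A.5}$$

The last step uses the admissible star $\{0k:k\in J'\}$.

Second, by (A.1),

$$\mathbb E\langle\Psi,QG\rangle=\sum_{j\in J}\sum_{k\in J'}h_{0j,jk}(O^{\mathrm T}G)_k-\sum_{j\in J}\ \sum_{l\in J,\,k\in J'}h_{0j,lk}O_{jk}G_l .$$

Both inner sums run over edges between $J$ and $J'$. These form an admissible set that does not contain $0j$. By (A.4),

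$$|\mathbb E\langle\Psi,QG\rangle|\le2d\Lambda/\sigma=16\,d^{3/2}\Lambda/a.\tag{A.6}$$

Third, for a nonrandom vector $b$, (A.3) gives $\big\||Qb|\big\|_{L^2}\le C\sqrt d\,|b|$. Hence

$$|\mathbb E\langle\Psi,Q(\chi\tau+\nabla\chi)\rangle|\le CKd/a.\tag{A.7}$$

Insert (A.5)–(A.7) into $\mathcal I=0$ and use $\int\chi\pi\ge1/2$. This gives $ad^2/K\le Cd^{3/2}(\Lambda+K)/a$, that is,

$$\varepsilon^2\sqrt d\le CK(\Lambda+K).$$

Lemma 2 completes the proof. □

### A.3. Proof of Theorem 3(b)

Since $K,\Phi\ge1$, we may assume $d\ge7$.

*The family.* Split the first $2d$ coordinates as $(u,v)$ with $u,v\in\mathbb R^d$, and let

$$\Theta(\theta)=\begin{pmatrix}I&\theta\\ \theta^{\mathrm T}&I\end{pmatrix},\qquad\theta\in\mathbb R^{d\times d},\quad\|\theta\|\le a,$$

extended by an identity block. Here $a=c_1\varepsilon$, with $c_1\le1/2$ chosen below. Now $\Psi$ and $m=uv^{\mathrm T}$ are $d\times d$ matrices, and $\|\Psi\|_F$ has $L^2$ norm at most $2Kd$. Block inversion gives $\tau=-\theta(I-\theta^{\mathrm T}\theta)^{-1}$, and

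$$\|\tau\|_F\le\sqrt d,\qquad\|\tau+\theta\|_F\le2a^3\sqrt d,\qquad\nu:=\mathbb E|u|^2=\mathbb E|v|^2\in[d,2d].$$

*The prior.* Under $\pi$, let the entries of $\theta$ be independent with density $e^{-|t|/\sigma}/(2\sigma)$, where $\sigma=c_0a/\sqrt d$. Then $G=Z/\sigma$ with $Z=\operatorname{sgn}\theta$, and $\|Z\|_F=d$.

A $d\times d$ matrix with independent centered entries whose fourth moments are at most $\kappa^4$ has expected spectral norm at most $C\kappa\sqrt d$ [7]. We can therefore fix $c_0$ so that $\pi(\|\theta\|>a/2)\le1/4$. Chebyshev's inequality gives $\pi(\|\theta\|_1<\sigma d^2/2)\le4/d^2\le1/4$. Set

$$\chi=\min\Big\{1,\ \Big(2-\frac{2\|\theta\|}a\Big)_+,\ \Big(\frac{4\|\theta\|_1}{\sigma d^2}-1\Big)_+\Big\}.$$

Then $\int\chi\pi\ge1/2$ and $\|\nabla\chi\|_F\le C/a$. Choose $c_1$ so that $2a^2\le c_0/8$. On the support of $\chi$,

$$\langle Z,\tau\rangle\le-\|\theta\|_1+2a^3d^{3/2}\le-\tfrac{c_0}8\,a\,d^{3/2}.\tag{A.8}$$

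*The test matrix.* Let $Q$ act on $d\times d$ matrices by

$$QB=\Big(I-\frac{uu^{\mathrm T}}{|u|^2}\Big)B\Big(I-\frac{vv^{\mathrm T}}{|v|^2}\Big).$$

This is an orthogonal projection with $Qm=0$, so convexity gives $\sigma\mathcal I\ge0$. Since $\sigma\|\chi\tau+\nabla\chi\|_F\le C$, it follows that

$$\int\mathbb E\langle\Psi,QZ\rangle\,\chi\pi\,d\theta\ge-CKd.\tag{A.9}$$

We compare $QZ$ with the quadratic polynomial

$$N=Z-\frac{uu^{\mathrm T}Z+Zvv^{\mathrm T}}\nu+\frac{\langle Z,\tau\rangle}{\nu^2}uv^{\mathrm T}.$$

Expanding $QZ$ term by term gives

$$\begin{aligned}\|QZ-N\|_F\le{}&\frac{|Z^{\mathrm T}u|}{|u|}\Big|1-\frac{|u|^2}\nu\Big|+\frac{|Zv|}{|v|}\Big|1-\frac{|v|^2}\nu\Big|\\&+\frac{|u^{\mathrm T}Zv-\langle Z,\tau\rangle|}{|u||v|}+\frac{|\langle Z,\tau\rangle|}{|u||v|}\Big|1-\frac{|u|^2|v|^2}{\nu^2}\Big|.\end{aligned}$$

The factors on the right satisfy the following bounds.

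- By (A.3), $|Z^{\mathrm T}u|$, $|Zv|$ and $u^{\mathrm T}Zv-\langle Z,\tau\rangle$ have $L^6$ norm at most $Cd$.
- Also by (A.3), the three factors of the form $|1-\cdots|$ have $L^6$ norm at most $C/\sqrt d$.
- The covariances of $u$ and $v$ dominate $I$ and $d\ge7$, so $1/|u|$ and $1/|v|$ have $L^6$ norm at most $C/\sqrt d$.
- Finally, $|\langle Z,\tau\rangle|\le d^{3/2}$.

By Hölder's inequality, $\|QZ-N\|_F$ has $L^2$ norm at most $C$. Hence

$$\mathbb E\langle\Psi,QZ\rangle\le\mathbb E\langle\Psi,N\rangle+CKd .$$

We evaluate $\mathbb E\langle\Psi,N\rangle$ from (A.1). The constant term contributes zero. Next,

$$|\mathbb E\langle\Psi,uu^{\mathrm T}Z\rangle|\le\sum_{i,j}\sum_{i'}|\mathbb E[\psi_{ij}u_iu_{i'}]|\le d^2(\Lambda+CK).$$

Here the edges $ii'$ with $i'\ne i$ form an admissible star, and the term $i'=i$ is bounded by the Cauchy–Schwarz inequality. The same bound holds for $Zvv^{\mathrm T}$. Lastly, $\mathbb E\langle\Psi,uv^{\mathrm T}\rangle=\sum_{i,j}h_{ij,ij}\ge2d^2/K$. With (A.8), we obtain on the support of $\chi$

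$$\mathbb E\langle\Psi,QZ\rangle\le-c\,a\,d^{3/2}/K+Cd(\Lambda+K).$$

Comparison with (A.9) gives $\varepsilon\sqrt d\le CK(\Lambda+K)$, and Lemma 2 completes the proof. □

### A.4. Proof of Theorem 2

We construct a solution of (2) by a fixed point argument, following the approach of [12]. Let $\hat\Sigma_g$ be the sample second-moment matrix, and put

$$W_g=\hat\Sigma_g-(\Theta_g^*)^{-1},\qquad\xi_g=\Theta_g^*W_g\Theta_g^*.$$

The assumptions imply $n\ge p$. Each entry of $\bar H\xi_g$ equals $\langle A,W_g\rangle$ for a nonrandom $A$ of bounded Frobenius norm. The Gaussian covariance bound and Bernstein's inequality [14] show that, with probability at least $1-1/p$,

$$\|W_g\|\le C_1\sqrt{p/n},\qquad\|\bar H\xi_g\|_\infty\le C_1\sqrt{(\log p)/n}\qquad(g=X,Y).$$

We work on this event. For small $c$ and large $C$, we have $\varepsilon\le1/20$ and $\|\hat\Sigma_g-I\|\le1/9$, and Lemma 1 applies.

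*Convexity.* For $\Theta\in\mathcal B_{1/10}$ we have $M\succeq I$, $\|R\|\le10/9$ and $\|\hat\Sigma_g-\Theta^{-1}\|\le2/9$. Differentiating (6) gives

$$\langle D,\nabla^2\hat L_g(\Theta)D\rangle=\langle D,MDM\rangle+2\langle D,RDR(\hat\Sigma_g-\Theta^{-1})R\rangle\ge\tfrac13\|D\|_F^2 .$$

So (1) is strictly convex on the stated set, and it suffices to solve (2) there.

*The map.* Define $r_g(B)$ by $\nabla\hat L_g(\Theta_g^*+B)=H_g\{B+\xi_g+r_g(B)\}$. Expanding the inverses in (6) gives

$$\|r_g(B)\|\le C_2\|B\|(\|B\|+\|W_g\|)\qquad\text{for }\|B\|\le1/20 .$$

Let $\varrho=C_3(\sqrt{p/n}+\lambda d)$, with $C_3\ge C_1$ fixed below. Take symmetric $B_X,B_Y$ of spectral norm at most $\varrho$, and write $r_g=r_g(B_g)$. Define successively

$$\eta=\xi_X+r_X-\xi_Y-r_Y,\qquad D=\bar H_{TT}^{-1}\{(\bar H\eta)_T-\lambda\operatorname{sgn}\Delta^*\},\qquad\lambda Z=\bar H(\eta-D),$$

$$B_X'=\tfrac\lambda2H_X^{-1}Z-\xi_X-r_X,\qquad B_Y'=-\tfrac\lambda2H_Y^{-1}Z-\xi_Y-r_Y .$$

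By construction, $Z_T=\operatorname{sgn}\Delta^*$ and $B_Y'-B_X'=D$.

The range of $\lambda$ gives $\varrho^2\le2C_3^2(C^{-1}+c)\lambda$. Whatever the value of $C_3$, we may therefore choose $c$ and $C$ so that $\varrho\le1/20$, $\|r_g\|\le\lambda$ and $\|\bar H\eta\|_\infty\le\lambda/4$. Then (7) yields

$$\|D\|_\infty\le\tfrac53\lambda,\qquad\|Z_{T^c}\|_\infty\le\tfrac14+\tfrac5{12}<1 .$$

Since $\|D\|\le\frac53\lambda d$, Lemma 1 also gives $\|B_g'\|\le C_4(\sqrt{p/n}+\lambda d)$, where $C_4$ does not depend on $C_3$. Take $C_3=\max(C_1,C_4)$. The continuous map $(B_X,B_Y)\mapsto(B_X',B_Y')$ then preserves a compact convex set, so it has a fixed point by Brouwer's theorem.

*Conclusion.* At the fixed point, put $\hat\Theta_g=\Theta_g^*+B_g\in\mathcal B_{1/10}$. The two equations in (2) hold by the definition of $r_g$. The matrix $\hat\Delta=\Delta^*+D/2$ is supported on $T$ and satisfies $\|\hat\Delta-\Delta^*\|_\infty\le5\lambda/6$. It therefore has the signs of $\Delta^*$, and $Z\in\partial\|\hat\Delta\|_1$. □
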